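# Fitting Ultrametrics and Trees within $2^{1/p}+\varepsilon$ at Bounded Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given dissimilarities $X$ between $n$ species, we seek an ultrametric or a tree metric that is closest to $X$ in the $\ell_p$ norm. Charikar and Gao recently obtained an $O(p)$-approximation for both problems. We show that when the entries of $X$ are bounded integers, both admit a polynomial-time $(2^{1/p}+\varepsilon)$-approximation for every fixed $p\ge1$. This is $2+\varepsilon$ for total error and $\sqrt2+\varepsilon$ for least squares. For ultrametrics, the integers may be arbitrarily large, provided the fit we compete with has bounded error on each pair. We also prove NP-hardness within $1+\Omega(1/p)$. On bounded inputs, the best possible ratio for ultrametrics is therefore $1+\Theta(1/p)$.

The algorithm solves one fractional set cover problem per level of the hierarchy. It loses a factor of 2 in the $p$-th power of the error only once, regardless of the number of levels.

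**AI disclosure:** This paper, including its proofs, was produced by an AI system.

## 1 Introduction

A hierarchy on a set of species can be encoded by an *ultrametric*, a distance function $U$ for which

$$U(u,v)\le\max\{U(u,w),U(w,v)\}\qquad\text{for all }u,v,w .$$

For each threshold $t$, the relation $U(u,v)\le t$ is a clustering, and these clusterings are nested. More generally, a *tree metric* records the path lengths between species placed at nodes of a tree with nonnegative edge lengths.

The task of fitting such structures to measured data goes back to the least-squares method of Cavalli-Sforza and Edwards [CE67]. In $\ell_p$-Ultrametric Fitting and $\ell_p$-Tree Fitting, the input is $X:\binom{[n]}2\to\mathbb R_{>0}$. We want an ultrametric, or a tree metric, $U$ minimizing

$$\|U-X\|_p=\Big(\sum_{u<v}|U(u,v)-X(u,v)|^p\Big)^{1/p}.$$

Ailon and Charikar [AC11] gave an $O((\log n\log\log n)^{1/p})$-approximation. Constant factors were found first for $p=1$ [CDK+24; AKLL25], and then for every fixed $p$ by Charikar and Gao [CG26]. For ultrametrics, the latter prove a ratio of $O(p)$ in general and $12.091$ for $p=1$. They also report machine-checked ratios of about $7.18$ for $p=1$ and $14.69$ for $p=2$. The reduction from trees to ultrametrics costs a further factor of at least 3 [ABF+99; CDK+24].

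These bounds leave open how well the problems can really be approximated. The ratio $O(p)$ deteriorates as $p$ grows, although ultrametric fitting is solvable exactly for $p=\infty$ [FKW95]. We determine the correct dependence on $p$ for data of bounded precision.

**Theorem 1.** *Fix $p\ge1$ and $\varepsilon>0$. Given an integer-valued $X$ and an integer $M\ge1$, one can compute in deterministic time $n^{\mathrm{poly}(M)}$ an ultrametric $U$ such that*

$$\|U-X\|_p^p\le(2+\varepsilon)\,\|V-X\|_p^p$$

*for every ultrametric $V$ with $\|V-X\|_\infty\le M$.*

The theorem restricts neither the size of the distances nor the depth of the hierarchy. If all distances lie in $[\Delta]$, then so do those of an optimal ultrametric, viewed as real numbers between $1$ and $\Delta$. We may then take $M=\Delta$.

**Corollary 2.** *For fixed $p$ and $\varepsilon$, $\ell_p$-Ultrametric Fitting with entries in $[\Delta]$ has a $(2^{1/p}+\varepsilon)$-approximation running in time $n^{\mathrm{poly}(\Delta)}$.*

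The same tools remove the loss in the reduction from trees.

**Theorem 3.** *For fixed $p$ and $\varepsilon$, $\ell_p$-Tree Fitting with entries in $[\Delta]$ has a deterministic $(2^{1/p}+\varepsilon)$-approximation running in time $n^{\mathrm{poly}(\Delta)}$.*

The time is polynomial for constant $\Delta$. It is quasi-polynomial for polylogarithmic $\Delta$, which covers unweighted networks of small diameter. Finally, the excess $2^{1/p}-1=\Theta(1/p)$ has the optimal order.

**Theorem 4.** *There are constants $c>0$ and $p_0$ such that, for every fixed $p\ge p_0$, it is NP-hard to approximate $\ell_p$-Ultrametric Fitting within $(1+c)^{1/p}$, even with entries in $\{1,2\}$.*

### 1.1 Technical overview

**One level is a covering problem.** Consider the top level of the hierarchy. Give each set $C$ of species a *price*: the cost of a hierarchy inside $C$, plus the cost of separating $C$ from everything else at the top level. Suppose a family of sets covers every species $K$ times. Order the family at random and send each species to the first set that contains it. The expected cost is at most the total price divided by $K$.

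**The loss does not accumulate.** The top-level clusters of an optimal solution form a cover. In their total price, a pair separated at the top is counted twice and every other pair is counted once. There is therefore room to use a 2-approximation *inside* each cluster and still pay only twice the optimum. This closes an induction on the number of levels.

**Finding cheap sets.** The main work is to produce a short list of candidate sets. Their prices depend on unknown optimal hierarchies, and a cluster of size $s$ may cost far less than $s^2$. The usual additive guarantees for dense problems are thus too weak.

We start from the neighborhood of a pivot. It misclassifies $z$ species, where $zs$ is at most a constant times the cost of the cluster. We correct these mistakes in a bounded number of batches, using estimates from a small sample. The sample takes one point from each block of the *leaf order* of the unknown hierarchy. In this order, an error-free row of the input is a step function with few steps. Hence the variance of our estimates, summed over all $n$ species, is controlled by the cost of the cluster. This prevents overfitting and gives a multiplicative guarantee (Lemma 11). The same lemma finds near-optimal leaf depths for a general tree.

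### 1.2 Further related work

**Few distinct distances.** Bounded inputs have been studied since the first approximation algorithms for finite $p$. With $k$ distinct distances, Harb, Kannan and McGregor [HKM05] obtained the ratio $O(\min\{n,k\log n\}^{1/p})$. For $p=1$, Ailon and Charikar [AC11] obtained a ratio linear in the number of levels. Our ratio does not depend on that number.

**Correlation clustering.** Two-valued $\ell_1$-Ultrametric Fitting is Correlation Clustering [BBC04]. There, the cluster LP gives ratios well below 2 [CCL+24]. The work closest to ours in method is [CCL+25], which solves a covering form of that LP by multiplicative weights and finds cheap clusters by sampling. The random-order rounding is due to Kleinberg and Tardos [KT02]. Related factor-2 guarantees for partitioning a graph into small pieces appear in [GLL+19].

**Other tools.** Guessing a sample and re-deciding the variables in batches come from [AKK99; GGR98]. Multiplicative guarantees for dense minimization problems were obtained in [KS09]. Our covering procedure is standard [You95], as is the shifting argument [HM85]. Our contributions are the recursion with a single loss of 2, and the relabeling lemma for hierarchies.

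### 1.3 Discussion

We do not obtain these ratios for arbitrary real inputs, so our results do not subsume [CG26]. The restriction enters when several species are moved at once: we must neglect the pairs among them. If a few pairs can be arbitrarily more expensive than the rest, this step fails. Whether the ratio tends to 1 as $p\to\infty$ on all inputs remains open.

Theorem 4 determines the order $1/p$, but it does not show that the constant 2 is optimal. The exponents in our running times are large, and we have not optimized them.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and call species *points*. Running times omit polynomial factors in the bit length of the input.

**Hierarchies.** Some points will be required to stay together, so the points are partitioned into *atoms*. A *hierarchy with levels $0,\dots,t$* is a symmetric function $U$ from pairs of atoms to $\{0,\dots,t\}$ that satisfies the ultrametric inequality and $U(A,A)=0$. Distinct atoms may also be at level 0. We extend $U$ to points through their atoms.

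**Definition 5 (Rigid instance).** *A rigid instance with parameters $L,W$ assigns a cost function $c_{uv}:\{0,\dots,L\}\to\{0,\dots,W\}$ to each pair of points in different atoms, such that:*

- *each $c_{uv}$ vanishes at no more than one level;*
- *all cost functions that vanish at level $x$ are equal to one function $c^x$.*

*The cost of a hierarchy is $\mathsf{cost}(U)=\sum c_{uv}(U(u,v))$, summed over pairs in different atoms.*

Theorems 1 and 3 both reduce to the following statement.

**Theorem 6.** *For $\eta\in(0,1]$, rigid instances have a deterministic $(2+\eta)$-approximation running in time $n^{\mathrm{poly}(L,W,1/\eta)}$.*

**Integer costs.** For an integer $x$, put $\varphi(x)=\lceil |x|^p/\eta\rceil$. Then

$$|x|^p\le\eta\,\varphi(x)\le(1+\eta)|x|^p. \tag{1}$$

## 3 Algorithm

Fix a rigid instance and a parameter $\varepsilon\in(0,1/2]$. The sets $S$ and $C$ below are always unions of atoms. Let $\mathrm{OPT}_t(S)$ be the least cost of a hierarchy on $S$ with levels $0,\dots,t$. When $S$ and $t\ge1$ are understood, define for $C\subseteq S$

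$$\partial(C)=\sum_{u\in C,\ v\in S\setminus C}c_{uv}(t),\qquad \Psi(C)=2\,\mathrm{OPT}_{t-1}(C)+\partial(C).$$

For nonnegative weights $\alpha$ on the atoms, $\alpha(C)$ denotes the total weight of the atoms in $C$. The algorithm uses the following subroutine, which we construct in Subsection 4.3.

**Lemma 7 (Candidates).** *Given $S,t,\alpha$, one can compute in time $n^{\mathrm{poly}(L,W,1/\varepsilon)}$ a list of subsets of $S$ with the following property. For every nonempty $C^*\subseteq S$, the list contains a set $C$ with*

$$\alpha(C)\ge\alpha(C^*)\qquad\text{and}\qquad\Psi(C)\le(1+3\varepsilon)\Psi(C^*).$$

> **Algorithm 1 ($\mathsf{Cover}(S,t)$).**
>
> If $t=0$, return the all-zero hierarchy. Otherwise let $K=\lceil\varepsilon^{-2}\ln(3n)\rceil$, and let $\mathcal F$ be an empty multiset.
>
> While some atom of $S$ lies in fewer than $K$ members of $\mathcal F$:
>
> 1. For an atom $A$ lying in $j$ members, set $\alpha(A)=(1-\varepsilon)^j$ if $j<K$, and $\alpha(A)=0$ otherwise.
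> 2. For each set $C$ in the list of Lemma 7 with $\alpha(C)>0$, compute $U_C=\mathsf{Cover}(C,t-1)$ and $\mathsf{price}(C)=\mathsf{cost}(U_C)+\partial(C)$.
> 3. Add to $\mathcal F$ the set that minimizes $\mathsf{price}(C)/\alpha(C)$.
>
> Order $\mathcal F$ as in Lemma 9, and assign each atom to the first member containing it.
>
> **Output:** the hierarchy that equals $U_C$ on pairs assigned to the same member $C$, and equals $t$ on all other pairs.

Each $U_C$ uses only levels below $t$, so the output is a hierarchy. Every iteration covers an atom of positive weight, so there are at most $nK$ iterations.

## 4 Analysis

### 4.1 The factor 2 is lost only once

**Lemma 8.** *Suppose every set chosen in Step 3 satisfies $\mathsf{price}(C)/\alpha(C)\le\Lambda/\alpha(S)$. Then $\sum_{C\in\mathcal F}\mathsf{price}(C)\le(1+3\varepsilon)K\Lambda$.*

*Proof.* We may assume $\Lambda>0$. Adding $C$ lowers $\alpha(S)$ by at least $\varepsilon\alpha(C)$. It therefore multiplies $\alpha(S)$ by at most $\exp(-\varepsilon\,\mathsf{price}(C)/\Lambda)$. Initially $\alpha(S)\le n$, and before the last iteration $\alpha(S)\ge(1-\varepsilon)^K$. So all prices except the last sum to at most

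$$\frac\Lambda\varepsilon\Big(\ln n+K\ln\frac1{1-\varepsilon}\Big)\le\frac\Lambda\varepsilon\big(\varepsilon^2K+(\varepsilon+\varepsilon^2)K\big)=(1+2\varepsilon)K\Lambda .$$

The last price is at most $\Lambda\le\varepsilon K\Lambda$. □

**Lemma 9.** *In polynomial time one can order $\mathcal F$ so that the output costs at most $\frac1K\sum_{C\in\mathcal F}\mathsf{price}(C)$.*

*Proof.* Take a uniformly random order and fix a pair $u,v$. At least $K$ members meet $\{u,v\}$, and each is equally likely to be the first of them. If that member $C$ contains both points, the pair pays $c_{uv}(U_C(u,v))$. Otherwise it pays $c_{uv}(t)$. In both cases it pays exactly its contribution to $\mathsf{price}(C)$. Summing over pairs gives the bound in expectation.

Given a prefix of the order, each pair is either already decided, or its first member is still uniform among those meeting it. So we can compute conditional expectations and fix the order greedily. □

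*Proof of Theorem 6.* Let $\rho_t=2(1+3\varepsilon)^{2t}$. We show by induction that $\mathsf{Cover}(S,t)$ costs at most $\rho_t\,\mathrm{OPT}_t(S)$. This is trivial for $t=0$.

For $t\ge1$, the induction hypothesis and $\rho_{t-1}\ge2$ give

$$\mathsf{price}(C)\le\tfrac12\rho_{t-1}\Psi(C).$$

Let $C_1^*,C_2^*,\dots$ be the clusters at level $t-1$ of an optimal hierarchy on $S$. Then $\sum_i\Psi(C_i^*)\le2\,\mathrm{OPT}_t(S)$. Hence, for every nonzero $\alpha$, some cluster of positive weight satisfies

$$\frac{\Psi(C_i^*)}{\alpha(C_i^*)}\le\frac{2\,\mathrm{OPT}_t(S)}{\alpha(S)} .$$

By Lemma 7, the hypothesis of Lemma 8 holds with $\Lambda=(1+3\varepsilon)\rho_{t-1}\mathrm{OPT}_t(S)$. Lemmas 8 and 9 complete the induction.

With $\varepsilon=\eta/(24L)$ we get $\rho_L\le2e^{\eta/4}\le2+\eta$. The recursion has depth $L$, and each call makes $n^{\mathrm{poly}(L,W,1/\eta)}$ further calls. □

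### 4.2 A relabeling lemma

We now prove the main technical lemma. It will be used both to select clusters and to select leaf depths, so we state it in a form that covers both.

Fix a set of labels contained in $\{0,\dots,L\}\cup\{\bot\}$. A *labeling* $\lambda$ gives a label to each atom, and hence to each point. Atoms and points whose label is not $\bot$ are *active*. Let $\alpha(\lambda)$ be the weight of the active atoms.

A *placement* $(\lambda,U)$ is a labeling together with a hierarchy $U$ on the active atoms, with levels $0,\dots,L$, such that

$$U(A,A')\ge\max\{\lambda_A,\lambda_{A'}\}\qquad\text{for }A\ne A'.$$

One can think of $\lambda_A$ as the height of the leaf $A$. The *value* of the placement is

$$\Phi(\lambda,U)=\sum_{v\text{ active}}d_v+\sum_{\{u,v\}}\kappa_{uv}\big(\lambda_u,\lambda_v,U(u,v)\big),$$

where the second sum ranges over pairs of active points in different atoms. The data are integers with $|d_v|\le nW$, $|\kappa_{uv}|\le W$ and $\kappa_{uv}(\beta,\beta',\ell)=\kappa_{vu}(\beta',\beta,\ell)$.

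**Definition 10 (Regular objective).** *The objective $\Phi$ is regular if there is a function $\psi$ with $|\psi|\le W$ for which the following holds. Every placement $(\lambda,U)$ has a set of at most $\Phi(\lambda,U)$ exceptional pairs such that, for every other pair $\{v,u\}$ in different atoms with $u$ active,*

$$\kappa_{vu}(\beta,\lambda_u,\ell)=\psi\big(\lambda_v,U(v,u),\beta,\ell\big)\qquad\text{for all }\beta\ne\bot\text{ and all }\ell .$$

*Here $U(v,u)=\bot$ if $v$ is inactive.*

In words, on a non-exceptional pair the cost of moving $v$ can be read from the placement, without looking at the input. Regularity implies $\Phi\ge0$.

**Lemma 11 (Relabeling).** *Let $\Phi$ be regular. Given a labeling $\lambda^0$, weights $\alpha$ and $\varepsilon\in(0,1]$, one can compute a list of labelings in time $n^{\mathrm{poly}(L,W,1/\varepsilon)}$ with the following property.*

*Let $(\lambda^*,U^*)$ be any placement, of value $\Phi^*$. Suppose it has at most $s$ active points, and $\lambda^*$ differs from $\lambda^0$ on $z\le s$ points. Then there is a placement $(\lambda,U)$, with $\lambda$ in the list, such that*

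$$\alpha(\lambda)\ge\alpha(\lambda^*)\qquad\text{and}\qquad\Phi(\lambda,U)\le\Phi^*+\varepsilon(\Phi^*+zs).$$

We use the parameters

$$k=\lceil80W/\varepsilon\rceil,\qquad P=3k(L+1)^2,\qquad J=4L+2,\qquad\delta=\frac{\varepsilon}{4(k+1)} .$$

Let $r$ be the least positive integer with $16JW/r\le\delta$ and $2W\sqrt{8P/r}\le\delta$. All of $k,P,J,r$ are polynomial in $L,W,1/\varepsilon$.

**Positions.** For the next two claims, fix a placement $(\lambda,U)$ of value $\Phi$ whose set $C$ of active points has size at most $3s$. The atoms in $C$ and the balls $\{u\in C:U(a,u)\le\ell\}$ form a laminar family. Order $C$ so that each of them is an interval.

Starting from the first point, call every $\lceil s/k\rceil$-th point an *anchor*. There are at most $3k$ anchors, and an interval without an anchor has fewer than $s/k$ points. If $C$ is empty, use one dummy anchor with label 0.

A *position* is a triple $\pi=(\beta,a,h)$, where $\beta\ne\bot$ is a label, $a$ is an anchor, and $\max\{\beta,\lambda_a\}\le h\le L$. It describes a leaf of height $\beta$ attached at level $h$ above $a$. There are at most $P$ positions. For a point $v$ in an atom $A$, put

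$$G(v,\pi)=d_v+\sum_{u\in C\setminus A}\kappa_{vu}\big(\beta,\lambda_u,\max\{h,U(a,u)\}\big).$$

Let $g(A,\beta)$ be the minimum of $\sum_{v\in A}G(v,\pi)$ over positions with label $\beta$. Let $g(A,\bot)=0$.

**Claim 12.** *Suppose $\lambda'$ differs from $\lambda$ on a set $Q$ of atoms containing at most $2m$ points in total. Then some placement $(\lambda',U')$ satisfies*

$$\Phi(\lambda',U')\le\Phi+\sum_{A\in Q}\big(g(A,\lambda'_A)-g(A,\lambda_A)\big)+\frac{4Wms}k+8Wm^2 .$$

*Proof.* For each $A\in Q$ with $\lambda'_A\ne\bot$, choose a position $(\lambda'_A,a_A,h_A)$ attaining $g(A,\lambda'_A)$. For each active $A\notin Q$, let $a_A$ be any point of $A$ and let $h_A=\lambda_A$. For distinct atoms that are active under $\lambda'$, define

$$U'(A,A')=\max\{h_A,h_{A'},U(a_A,a_{A'})\}.$$

This gives a placement, and $U'$ agrees with $U$ outside $Q$. For $A\in Q$ and an active point $u$ outside $Q$, we have $U'(A,u)=\max\{h_A,U(a_A,u)\}$. Indeed, either $U(a_A,u)\ge\lambda_u$, or $u$ is in the atom of $a_A$ and $h_A\ge\lambda_u$.

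Let $g_0(A)$ be the sum of the terms of $\Phi(\lambda,U)$ that involve points of $A$. The sum $\sum_{A\in Q}(g(A,\lambda'_A)-g_0(A))$ accounts exactly for the change in value, except on pairs with both ends in $Q$. There are at most $2m^2$ such pairs, and the discrepancy on each is at most $4W$.

It remains to show that $g(A,\lambda_A)\le g_0(A)+2W|A|s/k$. This is trivial if $A$ is inactive. If $A$ contains an anchor $a$, then the position $(\lambda_A,a,\lambda_A)$ has value exactly $g_0(A)$.

Otherwise, take an anchor $a$ minimizing $h=U(A,a)$, and use the position $(\lambda_A,a,h)$. Whenever $U(A,u)\ge h$, the ultrametric inequality gives $\max\{h,U(a,u)\}=U(A,u)$. The remaining points $u$ form an interval without an anchor. There are fewer than $s/k$ of them, and each changes the value by at most $2W|A|$. □

**Sketches.** The algorithm does not know $g$, so it enumerates short descriptions of it. A *sketch* consists of:

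- at most $3r$ points $u_j$, each with a multiplicity $w_j\in[n]$ and a label $\beta_j\ne\bot$;
- at most $P$ *patterns* $(\beta;\ell_1,\ell_2,\dots)$, including at least one for each label $\beta\ne\bot$.

A sketch defines the *scores* $\hat g(A,\bot)=0$ and

$$\hat g(A,\beta)=\min_{(\beta;\ell_1,\ell_2,\dots)}\ \sum_{v\in A}\Big(d_v+\sum_{j:\,u_j\notin A}w_j\,\kappa_{vu_j}(\beta,\beta_j,\ell_j)\Big).$$

The number of sketches is $n^{\mathrm{poly}(L,W,1/\varepsilon)}$.

**Claim 13.** *There is a sketch such that every set $Q$ of atoms with at most $2m$ points in total satisfies*

$$2\sum_{A\in Q}\max_\beta|\hat g(A,\beta)-g(A,\beta)|\le\delta\Phi+2\delta ms .$$

*Proof.* Cut the ordered set $C$ into at most $3r$ intervals $B_j$ of size at most $\lceil s/r\rceil$. A block with more than one point has at most $2s/r$ points. Choose $u_j\in B_j$ uniformly and independently, and put $w_j=|B_j|$ and $\beta_j=\lambda_{u_j}$. For each position $(\beta,a,h)$, include the pattern with $\ell_j=\max\{h,U(a,u_j)\}$.

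Fix a point $v$ in an atom $A$, and a position $\pi=(\beta,a,h)$. Define two functions on $C$:

$$\begin{aligned}
F(u)&=\mathbb 1(u\notin A)\cdot\kappa_{vu}\big(\beta,\lambda_u,\max\{h,U(a,u)\}\big),\\
I(u)&=\mathbb 1(u\notin A)\cdot\psi\big(\lambda_v,U(v,u),\beta,\max\{h,U(a,u)\}\big).
\end{aligned}$$

The sketch estimates $\sum_uF(u)$ by $\sum_jw_jF(u_j)$. We bound its errors on $I$ and on $F-I$ separately. Blocks with one point contribute no error.

Along the order, each of $U(v,\cdot)$ and $U(a,\cdot)$ changes value at most $2L$ times, and the indicator changes at most twice. So $I$ is constant on all but $J$ blocks. The error on $I$ is therefore *always* at most $4JWs/r$.

Let $e_v$ be the number of exceptional pairs containing $v$. The function $F-I$ is bounded by $2W$ and is nonzero on at most $e_v$ points. Its estimate is unbiased, with variance at most

$$\sum_{j:\,|B_j|>1}|B_j|\sum_{u\in B_j}(F(u)-I(u))^2\le\frac{8W^2s\,e_v}{r}.$$

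Let $D_v$ be the largest absolute error on $F-I$ over all positions. The positions do not depend on the sample, and $\sum_ve_v\le2\Phi$. So some sample satisfies

$$\sum_vD_v^2\le16PW^2s\,\Phi/r,$$

where the sum is over all points, active or not. Fix this sample. By Cauchy–Schwarz, the sum of $D_v$ over the points of $Q$ is at most

$$\sqrt{32PW^2ms\,\Phi/r}\le W\sqrt{8P/r}\,(ms+\Phi)\le\tfrac\delta2(ms+\Phi).$$

The errors on $I$ over the same points total at most $8JWms/r\le\frac\delta2ms$. Taking minima over positions does not increase the error, so the claim follows. □

*Proof of Lemma 11.* The list contains $\lambda^0$, which settles the case $z=0$. To obtain its other members, enumerate all choices of the following:

1. At most $k$ atoms and new labels for them. Applying these changes to $\lambda^0$ gives a labeling $\lambda^1$.
2. A division of the atoms, in a fixed order, into at most $k+1$ consecutive groups.
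3. For each group $i$, a sketch and two integers $m_i$ and $\tau_i$.

In group $i$, consider the labelings that differ from $\lambda^1$ on at most $m_i$ points and have total score at most $\tau_i$. Choose one that maximizes the weight of the active atoms. Scores are integers of size $\mathrm{poly}(n,r,W)$, so a knapsack dynamic program finds it, and $\tau_i$ has only that many relevant values. If every group has such a labeling, add their combination to the list. The running time is as claimed.

We now exhibit good choices. In item 1, give the label $\lambda^*_A$ to each atom $A$ that has $\lambda^0_A\ne\lambda^*_A$ and more than $z/k$ points. In item 2, close a group as soon as $\lambda^1$ and $\lambda^*$ differ on at least $z/k$ of its points. Let $m_i$ be the number of such points in group $i$. Then

$$m_i\le2s/k\qquad\text{and}\qquad\sum_im_i\le z .$$

Start from $(\lambda^*,U^*)$ and process the groups in turn. Step $i$ will relabel at most $2m_i$ points, all in group $i$. Hence there are never more than $s+2z\le3s$ active points. Let $\Phi_{i-1}$ be the value before step $i$.

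At step $i$, take the sketch given by Claim 13 for the current placement. Let $\tau_i$ be the total score of $\lambda^*$ on group $i$. Then $\lambda^*$ is feasible for the dynamic program. So the program's solution has no larger score and no smaller active weight, and it differs from $\lambda^*$ on at most $2m_i$ points. Switch group $i$ to this solution. Claims 12 and 13 give a placement of value

$$\Phi_i\le(1+\delta)\Phi_{i-1}+\Big(2\delta+\frac{20W}k\Big)m_is\le(1+\delta)\Phi_{i-1}+\frac\varepsilon2m_is .$$

The final labeling is in the list, and its placement has value at most

$$e^{\varepsilon/4}\big(\Phi^*+\tfrac\varepsilon2zs\big)\le\Phi^*+\varepsilon(\Phi^*+zs).\qquad\square$$

### 4.3 Finding candidate clusters

*Proof of Lemma 7.* Use the labels $\{0,\bot\}$ and the levels $0,\dots,t-1$. Set

$$d_v=\sum_uc_{uv}(t),\qquad\kappa_{uv}(0,0,\ell)=2c_{uv}(\ell)-2c_{uv}(t),$$

where $u$ ranges over the points of $S$ outside the atom of $v$. A placement with active set $C$ has value $2\,\mathsf{cost}(U)+\partial(C)$. The minimum of this over $U$ is $\Psi(C)$.

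Call a pair exceptional if it contributes a positive amount to $\mathsf{cost}(U)$ or to $\partial(C)$. Every other pair $\{v,u\}$ with $u\in C$ has cost function $c^{U(v,u)}$ if $v\in C$, and $c^t$ if $v\notin C$. So the objective is regular, with $2W$ in place of $W$.

For $o\in S$, let $N(o)$ consist of the atom of $o$ and all points $v\in S$ with $c_{ov}(t)>0$. Let $\lambda^o$ make an atom active when more than half of its points lie in $N(o)$. Apply Lemma 11 to each $\lambda^o$ and to the all-$\bot$ labeling. Output the active sets of all the resulting labelings.

Fix $C^*$, let $s=|C^*|$, and take an optimal hierarchy on $C^*$. Consider $o\in C^*$. If $v\in N(o)\setminus C^*$, then the pair $\{o,v\}$ contributes to $\partial(C^*)$. If $v\in C^*\setminus N(o)$, then $c_{ov}$ vanishes at $t$ and hence nowhere else, so the pair contributes to the cost inside $C^*$. Therefore

$$\sum_{o\in C^*}|N(o)\triangle C^*|\le\Psi(C^*).$$

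Rounding to atoms at most doubles the symmetric difference. So some $\lambda^o$ differs from the labeling of $C^*$ on $z\le2\Psi(C^*)/s$ points. If $z>s$, use the all-$\bot$ labeling instead, which differs on only $s$ points.

In both cases $z\le s$ and $zs\le2\Psi(C^*)$. Lemma 11 now gives the required set. □

### 4.4 The $(2^{1/p}+\varepsilon)$-approximation for ultrametrics

From here on, $\varepsilon$ is the accuracy in the theorem being proved. The constant $\eta$ is sufficiently small in terms of $p$ and $\varepsilon$, and $1/\eta\ge4$ is an even integer.

*Proof of Theorem 1.* Fix $V$ with $\|V-X\|_\infty\le M$.

**Making $V$ integral.** Round each value of $V$ that is within $\eta$ of an integer to that integer. Round all other values down to multiples of $\eta^2$. This map is nondecreasing and fixes integers. It therefore preserves both the ultrametric inequality and the bound $M$.

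It also multiplies each error by at most $1+2\eta$. In the first case, the error either becomes zero, or was at least $1/2$ and changes by at most $\eta$. In the second case, it was at least $\eta$ and changes by at most $\eta^2$. After multiplying $X$, $V$ and $M$ by $\eta^{-2}$, we may assume that $V$ is integral. Write $E=\|V-X\|_p^p$.

**Windows.** Let $\mathcal P(y)$ be the partition into connected components of the graph $\{uv:X(u,v)\le y\}$. Along a path in this graph every value of $V$ is at most $y+M$. So two points in the same component satisfy

$$V(u,v)\le y+M\qquad\text{and}\qquad X(u,v)\le y+2M. \tag{2}$$

Put $H=\lceil2(3M)^{p+1}/\eta\rceil$. The *boundaries* are $y_0,y_0-H,y_0-2H,\dots$. We try $H$ consecutive integers $y_0\ge\max X+M$ and keep the best result.

We process the windows $[y,y']$ between consecutive boundaries from the top down. On entering a window we have a partition into *parts*, and $U$ is already defined between different parts. Each part lies inside a component of $\mathcal P(y')$ and is a union of components of $\mathcal P(y'-M)$. Initially there is a single part.

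On each part, form an instance with levels $y,\dots,y'$ whose atoms are the components of $\mathcal P(y-M)$. A pair in different atoms with $X(u,v)=x$ has cost

$$c_{uv}(\ell)=\begin{cases}\varphi(\ell-x)&\text{if }y<x<y',\\ \mathbb 1(\ell>y)\cdot\varphi(\ell-y+M)&\text{if }x\le y,\\ \mathbb 1(\ell<y')\cdot\varphi(y'-\ell+2M)&\text{if }x\ge y'.\end{cases}$$

After shifting the levels, this is a rigid instance with $L,W=\mathrm{poly}(M)$. Solve it by Theorem 6. A pair that receives a level $\ell>y$ gets $U(u,v)=\ell$. The new parts are the intersections of the level-$y$ clusters with the components of $\mathcal P(y)$. Pairs separated by this intersection get $U(u,v)=y$.

The invariant is maintained. Once all parts are singletons, $U$ satisfies the ultrametric inequality. We finally raise all values below $\min X$ to $\min X$, which only reduces errors.

If $X$ has no value in $(y-M,y']$, then every part is a single atom and the window can be skipped. So only $O(n^2)$ windows are processed.

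**Choosing the boundaries.** Call a pair *unlucky* if $V(u,v)\ne X(u,v)$ and $X(u,v)$ is within $M$ of a boundary. At most $E$ pairs have $V(u,v)\ne X(u,v)$. So for some $y_0$, the number $N_0$ of unlucky pairs is at most $3ME/H$. For this choice,

$$2(3M)^pN_0\le\eta E .$$

**The cost of $V$.** By (2), clipping $V$ to $[y,y']$ gives a feasible hierarchy in every instance. If $V(u,v)=X(u,v)$, the pair pays nothing in any window. Any other pair that is not unlucky pays at most $\varphi(V(u,v)-X(u,v))$ in one window and nothing elsewhere. An unlucky pair pays at most $\varphi(3M)$ in each of two windows and nothing elsewhere. By (1), the optima of all the instances sum to at most $(1+\eta)^2E/\eta$.

**The cost of $U$.** Consider the window in which a pair receives its value $\ell$. Its points lie in different atoms there, so $x>y-M$. Also $x\le y'+2M$ by (2). The definition of the costs then gives

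$$|\ell-x|^p\le\eta\,c_{uv}(\ell),$$

except when $\ell=y'<x$.

In that remaining case, the pair received level $y'$ in the preceding window. If its points were in different atoms there, it paid $\varphi(y'-x)$ in that window. If they were in the same atom, then $V(u,v)\le y'<x\le y'+M$ by (2). The pair is then unlucky and has error at most $M$.

Altogether,

$$\|U-X\|_p^p\le(2+\eta)(1+\eta)^2E+M^pN_0\le(2+O(\eta))E .$$

The initial rounding costs a further factor $(1+2\eta)^p$. Taking $\eta$ small proves the theorem. □

### 4.5 The same ratio for tree metrics

Root a tree anywhere. Let $f_v$ be the depth of $v$, and let $h_{uv}$ be the depth of the lowest common ancestor of $u$ and $v$. The distance between them is $f_u+f_v-2h_{uv}$. Once the depths $f_v$ are fixed, choosing $h$ is an ultrametric problem. The classical reduction [ABF+99] takes $f$ from a row of $X$. We use that row only as the starting labeling in Lemma 11.

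We first discretize the tree. The proof is in Appendix A.

**Lemma 14.** *There is $\gamma>0$, depending only on $p$ and $\eta$ and with $1/\gamma$ an integer, such that the following holds for all $X$ with entries in $[\Delta]$. For every tree metric $T$ there is a tree $T'$ whose edge lengths are multiples of $\gamma$, whose diameter is at most $4\Delta/\eta$, and which satisfies*

$$\|T'-X\|_p\le(1+22\eta)\|T-X\|_p .$$

*Proof of Theorem 3.* Let $L=4\Delta/(\eta\gamma)$. Use singleton atoms and the labels $0,\dots,L$. A placement describes a tree with leaves at heights $\lambda_v$, and hence the tree metric $\gamma\,(2U(u,v)-\lambda_u-\lambda_v)$. Set $d_v=0$ and

$$\kappa_{uv}(\beta,\beta',\ell)=\varphi\big(2\ell-\beta-\beta'-X(u,v)/\gamma\big).$$

Call the pairs of positive cost exceptional. Every other pair satisfies

$$\kappa_{vu}(\beta,\lambda_u,\ell)=\varphi\big(2(\ell-U(v,u))-(\beta-\lambda_v)\big).$$

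So the objective is regular, with $W=\mathrm{poly}(\Delta)$.

**Choosing the depths.** For each point $o$, apply Lemma 11 with accuracy $\eta$, weights $\alpha=0$, and $\lambda^0_v=L-X(o,v)/\gamma$, where $X(o,o)=0$.

Let $T$ be any tree metric, let $T'$ be given by Lemma 14, and put

$$\Phi^*=\sum_{u<v}\varphi\big((T'(u,v)-X(u,v))/\gamma\big).$$

Some point $o$ has $T'(o,v)\ne X(o,v)$ for at most $2\Phi^*/n$ points $v$. Rooting $T'$ at $o$ gives a placement $\lambda^*=L-f/\gamma$, $U^*=L-h/\gamma$ of value $\Phi^*$. Taking $s=n$, we have $zs\le2\Phi^*$. So one of the listed labelings extends to a placement of value at most $(1+3\eta)\Phi^*$.

**Choosing the hierarchy.** For each listed labeling $\lambda$, put $x_{uv}=(X(u,v)/\gamma+\lambda_u+\lambda_v)/2$ and

$$c_{uv}(\ell)=\begin{cases}\varphi(2\ell-2x_{uv})&\text{if }x_{uv}\ge\max\{\lambda_u,\lambda_v\},\\ \varphi\big(2\max\{\ell,\lambda_u,\lambda_v\}-2x_{uv}\big)&\text{otherwise.}\end{cases}$$

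Functions of the second kind never vanish, so this instance is rigid. For every placement $(\lambda,U)$ we have $\mathsf{cost}(U)=\Phi(\lambda,U)$.

Conversely, given any hierarchy $U$, replace $U(u,v)$ by $\max\{U(u,v),\lambda_u,\lambda_v\}$ for $u\ne v$. This gives a placement of value at most $\mathsf{cost}(U)$: levels of pairs of the first kind only move toward $x_{uv}$, and costs of the second kind already include the change.

Apply Theorem 6 to each of these instances and return the best tree. Its value is at most $(2+\eta)(1+3\eta)\Phi^*$. By (1) and Lemma 14, the $p$-th power of its error is at most

$$(2+\eta)(1+3\eta)(1+\eta)(1+22\eta)^p\,\|T-X\|_p^p .$$

Taking $\eta$ small completes the proof. □

## 5 Barriers

We first prove that the excess over 1 must be of order $1/p$. We then show that the standard LP cannot certify our guarantee.

### 5.1 Hardness of approximation

We use the theorem of Alimonti and Kann [AK00] that Max-Cut on 3-regular graphs is APX-hard. Thus it is NP-hard to find a cut of size at least $1-\varepsilon_0$ times the maximum, for some constant $\varepsilon_0>0$.

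Let $G$ be such a graph, with $\nu$ vertices and maximum cut $\mathrm{MC}\ge3\nu/4$. For an orientation of $G$ with in-degrees $i_v$, define

$$\mathsf{val}=9\nu-\sum_v\binom{i_v}2 .$$

**Lemma 15.** *Some orientation has $\mathsf{val}\le9\nu-\mathrm{MC}$. From any orientation one can compute a cut of size at least $9\nu-\mathsf{val}$.*

*Proof.* Call a vertex *mixed* if $i_v\in\{1,2\}$. Then $\binom{i_v}2$ equals $i_v-1$ for mixed vertices and $i_v$ for the others. So $\mathsf{val}=15\nu/2+q$, where $q$ is the number of mixed vertices.

Given a maximum cut, orient its edges from left to right and orient the remaining edges arbitrarily. Every mixed vertex is either the head of an uncut edge on the left or the tail of an uncut edge on the right. Hence $q\le3\nu/2-\mathrm{MC}$.

Conversely, given an orientation, put $v$ on the left if $i_v\le1$. An uncut edge on the left is the only incoming edge of its head. An uncut edge on the right is the only outgoing edge of its tail. So at most $q$ edges are uncut. □

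*Proof of Theorem 4.* Let $\delta$ be a small constant and let $p$ be large in terms of $\delta$. Put $\xi=\delta/p$ and $N=\lceil4\xi^{-p/2}\rceil\ge13$.

Create a set $T_v$ of $N$ points for each vertex $v$, and one point for each edge of $G$. Set $X=1$ on the following pairs, and $X=2$ on all others:

- two points in the same set $T_v$;
- two edges that share an endpoint;
- an edge and each of four fixed points of $T_v$, for each endpoint $v$ of the edge.

An orientation defines a partition in which each edge joins the set $T_v$ of its head. This partition separates $6\nu$ pairs of the third kind and $3\nu-\sum_v\binom{i_v}2$ pairs of the second kind. So it separates exactly $\mathsf{val}$ pairs with $X=1$.

**Completeness.** Take the orientation of Lemma 15, and let $\zeta=\sqrt\xi/2$. Define $U=1$ inside each $T_v$, $U=2-\zeta$ on the other pairs inside a class, and $U=2$ between classes. The pairs inside one class cost at most

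$$15(1-\zeta)^p+3N\zeta^p\le15e^{-\sqrt{\delta p}/2}+15\cdot2^{-p}\le\delta .$$

Hence $\|U-X\|_p^p\le9\nu-\mathrm{MC}+\delta\nu$.

**Soundness.** Given any ultrametric $U$, take its clusters at threshold $2-\xi$. Let $a$ count the separated pairs with $X=1$, and let $b$ count the unseparated pairs with $X=2$. Since $(1-\xi)^p\ge1-\delta$,

$$\|U-X\|_p^p\ge(1-\delta)(a+\xi^pb).$$

We modify the partition in two steps, neither of which increases $a+\xi^pb$.

1. Whenever some $T_v$ is split, make it a class of its own. This saves at least $N-1\ge12$ and adds at most $12$.
2. Whenever a class contains two sets $T_v$, make one of them a class of its own. This saves at least $N^2\xi^p\ge16$ and adds at most $12$.

Next, take each edge that is not with either of its endpoints and move it to one of them. This reunites four pairs with $X=1$ and separates at most four, so $a$ does not increase. We obtain an orientation with

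$$\mathsf{val}\le\|U-X\|_p^p/(1-\delta).$$

By Lemma 15, a $(1+\delta)^{1/p}$-approximation therefore yields a cut of size at least $\mathrm{MC}-O(\delta)\nu$. For a small enough absolute constant $\delta$, this is at least $(1-\varepsilon_0)\mathrm{MC}$. Take $c=\delta$. □

### 5.2 The standard LP is too weak

The relaxation used in [AC11; CG26] has a pseudometric $x_t$ with values in $[0,1]$ for each height $t$, and these are nonincreasing in $t$. It reads $x_t(u,v)$ as the probability that $U(u,v)>t$, and minimizes the expected $p$-th power of the error. To be a relaxation for $p>1$, it must allow heights between the input values.

**Proposition 16.** *For $p\ge2$, there are instances with entries in $\{1,2\}$ on which the minimum of $\|U-X\|_p^p$ is $\Omega(p)$ times the value of this LP.*

*Proof.* Take a 3-regular edge expander on $n$ vertices, where $n$ is large in terms of $p$. Set $X=1$ on its edges and $X=2$ elsewhere. Let $R=\lfloor p/2\rfloor$. Give a pair at graph distance $j$ the height $2$ with probability $\min\{1,j/R\}$, and the height $3/2$ otherwise. This is feasible, and it costs

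$$O(n/R)+O(n\,2^{R}\,2^{-p})=O(n/p).$$

Now consider the clusters of any ultrametric at threshold $2-1/p$. If one of them has more than $n/2$ points, the cost is $\Omega(n^2p^{-p})$. Otherwise $\Omega(n)$ edges are separated, and each costs at least $(1-1/p)^p\ge1/4$. In both cases the cost is $\Omega(n)$. □

## A Proof of Lemma 14

Let $E=\|T-X\|_p^p$. Choose a point $o$ for which the numbers $e_v=|T(o,v)-X(o,v)|$ satisfy

$$\sum_ve_v^p\le2E/n .$$

Root $T$ at $o$. We apply two nondecreasing maps to the depths of all its nodes. Each of them produces another tree.

**Truncation.** Let $R=\Delta+\Delta/\eta$, and replace every depth $y$ by $\min\{y,R\}$. Call a point *deep* if its depth exceeded $R$. A deep point has $e_v>\Delta/\eta$, so there are at most $2\eta^pE/(n\Delta^p)$ of them.

Truncation affects only pairs with a deep point, and it never increases a distance. So the error of an affected pair either does not grow, or ends up at most $X(u,v)\le\Delta$.

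**Choosing a scale.** Let $j_0=\lceil\eta^{-2p}\rceil$, and let $\tau_j=\eta^{2j}$ for $j\in[j_0]$. Summing a geometric series gives, for each $v$,

$$\sum_j\tau_j^p\cdot\mathbb 1(e_v>\eta\tau_j)\le2(e_v/\eta)^p .$$

Hence some $\tau=\tau_j$ satisfies

$$\tau^p\cdot|\{v:e_v>\eta\tau\}|\le4\eta^pE/n .$$

Call the points in this set *dirty* and all others *clean*. Every deep point is dirty.

**Rounding.** Round each depth that is within $\tau$ of a multiple of $1/2$ to that multiple. Round all other depths down to multiples of $\eta\tau$. Call the resulting tree $T'$. Its depths are multiples of $\gamma=\eta^{2j_0+1}$, and its diameter is at most $2R\le4\Delta/\eta$. This step changes each distance by at most $4\tau$.

Suppose $u$ and $v$ are both clean. Their depths move by at most $\eta\tau$, to the integers $X(o,u)$ and $X(o,v)$. There are two cases.

- If $h_{uv}$ is within $\tau$ of a multiple of $1/2$, then the new error is an integer within $4\tau\le\eta$ of the old error. It is therefore either zero or at most $1/(1-\eta)$ times the old error.
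- Otherwise, the old error is at least $2\tau-2\eta\tau\ge\tau$, and it changes by at most $4\eta\tau$.

So every pair satisfies

$$|T'-X|\le(1+4\eta)|T-X|+4\tau\cdot\mathbb 1(\text{a point is dirty})+\Delta\cdot\mathbb 1(\text{a point is deep}).$$

Each point belongs to fewer than $n$ pairs. By the two counts above, the last two terms have $\ell_p$ norms at most $16\eta E^{1/p}$ and $2\eta E^{1/p}$. Minkowski's inequality gives $\|T'-X\|_p\le(1+22\eta)E^{1/p}$. □
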